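# Embedding Effective $p$-Resistance into $\ell_p$ via Two-Pole Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well the effective $p$-resistance $r_p$ of a graph can be written as a distance between vectors. Kalman and Krauthgamer conjectured that $r_p^{1/p}$ always embeds isometrically into $\ell_p$, as it does for minimum cuts ($p=1$), electrical resistance ($p=2$) and shortest paths ($p=\infty$). We disprove the conjecture for every finite $p>2$ and for every $p>1$ close enough to $1$. We also prove that it is true up to an absolute constant. For every $1<p<\infty$ and every weighted graph on $n$ vertices, $r_p^{1/p}$ embeds into $\ell_p$ with distortion at most $2^{26}$, in dimension $2^{O(p)}\log n$. For fixed $p\neq2$, the earlier distortion bounds grow with the graph. The proof uses two-pole potentials to build a random partition whose quality depends only on $p$.

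## 1 Introduction

Many graph algorithms begin by replacing vertices with vectors whose distances reflect connectivity. The standard example is effective resistance. It is a squared Euclidean distance, so $O(\log n)$ coordinates per vertex approximate it (Spielman & Srivastava, 2011). The $p$-resistance $r_p$ replaces the quadratic energy by a $p$-energy, and moves from cuts to shortest paths as $p$ grows (Herbster & Lever, 2009; Alamgir & von Luxburg, 2011).

This paper asks whether $p$-resistance has such vectors. Kalman & Krauthgamer (2021, Conjecture C.1) conjectured that for every $p$ and every weighted graph there are $v_x\in\ell_p$ with
$$r_p(x,y)^{1/p}=\|v_x-v_y\|_p. \tag{1}$$
Throughout, $1/p+1/q=1$. Those authors index the metric by the exponent of the flow, so their $p$ and $q$ are our $q$ and $p$.

Only graph-dependent approximations were known. Saito & Herbster (2023) used Hölder's inequality to read $p$-resistance from electrical potentials, measured in a $q$-seminorm. Their coordinates are exact on trees, and have distortion at most $m^{|1/2-1/p|}$ on an unweighted graph with $m$ edges. General embedding theorems give Eq. (1) up to a factor $O((\log n)^{1/q})$ or $O(1+(\log n)/p)$.

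This leaves two questions: i) whether Eq. (1) holds exactly, and ii) whether it holds up to a factor independent of the graph. For i), the answer is no, with counterexamples on both sides of $p=2$. For ii), the answer is yes, and the factor is independent of $p$ as well. Thm. 4.1 gives vectors with
$$r_p(x,y)^{1/p}\le\|v_x-v_y\|_p\le2^{26}\,r_p(x,y)^{1/p}.$$

The starting point is an idea of Saito and Herbster: the potential between two poles, evaluated at a third vertex, carries information about the $p$-resistances among the three. We prove a quantitative inequality of this kind. Combined with Hölder's inequality, it shows that current sent into a grounded set is absorbed near its source, provided the source and the set are about equally far from a root. The absorbed currents then tell each vertex which cluster to join.

We make three contributions. i) We prove Eq. (1) up to an absolute constant, in low dimension. ii) We disprove its exact form. iii) We construct padded partitions for $p$-resistance whose guarantee does not involve the graph. *The proofs are collected in the appendices.*

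## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and weights $w_e>0$. Fix $1<p<\infty$. The *energy* of $f:V\to\mathbb R$ is
$$S(f):=\sum_{\{x,y\}\in E}w_{xy}|f(x)-f(y)|^p .$$
For a nonempty $A\subseteq V$ and $x\notin A$, define
$$r_p(x,A):=\big(\min\{S(f): f(x)=1,\ f|_A=0\}\big)^{-1}.$$
Put $r_p(x,A):=0$ for $x\in A$, and $r_p(x,y):=r_p(x,\{y\})$. We use the two powers
$$\rho:=r_p^{1/(p-1)},\qquad d:=r_p^{1/p}=\rho^{1/q}.$$
On pairs of vertices $\rho$ is a metric (Herbster, 2010), and hence so is $d$. We write $\operatorname{dist}(x,A):=\min_{z\in A}\rho(x,z)$. Always $\rho(x,A)\le\operatorname{dist}(x,A)$, but the ratio can be arbitrarily large, as for the center and the leaves of a star.

The *length* of an edge is $\operatorname{len}(e):=w_e^{1-q}$. Flow duality (Alamgir & von Luxburg, 2011; Kalman & Krauthgamer, 2021, Claim 2.1) states that
$$\rho(x,y)=\min\Big\{\sum_e\operatorname{len}(e)|F_e|^q: F\text{ is a unit flow from }x\text{ to }y\Big\}. \tag{2}$$
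Thus $\rho$ adds across a cut vertex, equals path length on a tree, and does not increase when vertices are identified.

Finally, let $J(a):=\operatorname{sgn}(a)|a|^{p-1}$ and $\Delta_pg(x):=\sum_yw_{xy}J(g(x)-g(y))$. Writing $\nabla_e$ for the difference across an oriented edge, we have
$$\langle\Delta_pg,f\rangle=\sum_ew_eJ(\nabla_eg)\nabla_ef. \tag{3}$$

## 3 Two-Pole Potentials and Partitioning a Graph

This section first relates potentials to distances. It then uses the relation to partition the graph.

### 3.1 Two-Pole Potentials

For $x\notin A$, the minimizer defining $r_p(x,A)$ is unique and takes values in $[0,1]$. The *potential* $g_x^A$ is this minimizer multiplied by $\rho(x,A)$. The *current absorbed* at $z\in A$ is
$$\omega_x^A(z):=\sum_yw_{zy}\,g_x^A(y)^{p-1}.$$
The following lemma collects standard facts.

**Lemma 3.1.** *Let $x\notin A$ and $g=g_x^A$.*

*(a) We have $g(x)=S(g)=\rho(x,A)$, and $\omega_x^A$ is a probability vector. For every $f$,*
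$$f(x)-\sum_{z\in A}\omega_x^A(z)f(z)\le\rho(x,A)^{1/q}S(f)^{1/p}.$$

*(b) If $f|_A=0$, then $\rho(y,A)\ge qf(y)-(q-1)S(f)$ for every $y$.*

*(c) If $0\le a\le b\le g(x)$, then $S(\min\{\max\{g,a\},b\})\le b-a$.*

*(d) Both $g$ and $\rho(\cdot,A)$ are $1$-Lipschitz for $\rho$.*

*(e) For $y\notin A$, we have $\omega_y^A\ge\big(1-2\rho(x,y)/\rho(x,A)\big)_+^{p-1}\,\omega_x^A$ entrywise.*

Now fix any root $o$, and call $h(x):=\rho(x,o)$ the *height* of $x$.

**Proposition 3.2.** *Let $x\ne o$ and $g=g_x^{\{o\}}$. For every vertex $z$,*
$$\rho(x,z)\le3^q\big(h(z)-h(x)+2q\,(g(x)-g(z))\big).$$

In words, a vertex with almost the potential of the pole $x$ is either close to $x$ or much higher than $x$. This has the following consequence.

**Proposition 3.3.** *Let $K:=9^q$ and $t\ge0$. If $A\ne\emptyset$ and $h(z)\le h(x)+t$ for all $z\in A$, then*
$$\operatorname{dist}(x,A)\le K\big(\rho(x,A)+t\big).$$

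So the gap seen in a star requires grounded vertices higher than $x$. Among vertices of similar height, resistance to a set is comparable to distance from it.

### 3.2 Random Partition via Absorbed Currents

Prop. 3.3 suggests cutting the graph into thin layers by height and grounding a net in each layer.

> **Algorithm 1: Partition via $p$-Resistance**
>
> **Input:** $G$, $p$ and $D>0$. Put $t:=D/(64\cdot162^q)$, $s:=8Kt$ and $\psi(u):=\min\{1,(2-4u/D)_+\}$.
>
> 1. Draw $\xi$ uniformly from $[0,t)$. Form the layers $\{x:\xi+jt\le h(x)<\xi+(j+1)t\}$, $j\in\mathbb Z$. Run steps 2–4 in each nonempty layer $X$.
> 2. Choose a maximal $A\subseteq X$ whose pairwise $\rho$-distances exceed $s$.
> 3. Draw $R$ uniformly from $[s/4,s/2]$. For each $z\in A$, output the cluster $\{x\in X:\rho(x,z)\le R\}$.
> 4. Draw independent exponential variables $T_z$ of mean one, $z\in A$. Each remaining $x\in X$ picks the $z$ minimizing $T_z/\pi_x(z)$, where $\pi_x(z):=\omega_x^A(z)\psi(\rho(x,z))$. Vertices with the same pick form a cluster.

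All potentials and distances here are computed in the whole graph $G$.

**Theorem 3.4.** *Let $\Lambda:=128\cdot162^q$. Alg. 1 outputs a partition into clusters of $\rho$-diameter at most $D$. For every vertex $x$ and $0\le\gamma<1/\Lambda$,*
$$\Pr\big[\{y:\rho(x,y)\le\gamma D\}\text{ lies in one cluster}\big]\ge(1-\Lambda\gamma)^{2p}.$$

The exponents match what Eq. (1) needs. Passing from $\rho$ to $d$ takes a $q$-th root of $\Lambda$, and the $\ell_p$ norm takes a $p$-th root of the probability. Both roots are controlled by absolute constants.

## 4 Coordinates for $p$-Resistance

This section answers the two questions of Sec. 1, beginning with the approximate one.

### 4.1 Embedding with Constant Distortion

**Theorem 4.1.** *Let $1<p<\infty$ and $k:=\lceil16\cdot64^p\ln n\rceil$. For every $G$ there are vectors $v_x\in\mathbb R^k$ such that, for all $x,y\in V$ and all $1\le\sigma\le\infty$,*
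$$\tfrac12\,128^{-p/\sigma}\,d(x,y)\le k^{-1/\sigma}\|v_x-v_y\|_\sigma\le2^{18}\,d(x,y).$$
*In particular, $r_p^{1/p}$ embeds into $\ell_p^k$ with distortion at most $2^{26}$.*

The same vectors have distortion at most $2^{7p+12}$ in $\ell_q$, the exponent used by Saito and Herbster.

The next observation shows which parts of the theorem cannot be improved.

**Proposition 4.2.** *For every metric $\delta$ on at most $2^p$ points, some weighted graph on those points satisfies $\delta/4\le d\le\delta$.*

Some $N$-point metrics need distortion $\Omega((\log N)/\sigma)$ in $\ell_\sigma$ (Matoušek, 1997). Hence an absolute bound on the distortion requires $\sigma=\Omega(p)$. Some $N$-point metrics also need dimension $N^{\Omega(1/C)}$ for distortion $C$ in any norm (Matoušek, 1996). Hence the dimension must be exponential in $p$. For fixed $p$, complete graphs need dimension $\Omega(\log n)$ by volume comparison.

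### 4.2 Failure of the Isometric Embedding

**Theorem 4.3.** *There is $p_0\in(1,2)$ with the following property. For every $p\in(1,p_0)\cup(2,\infty)$, some weighted graph has no vectors satisfying Eq. (1). For $p>2$, the graph can be a star.*

For $p>2$, the many short leaves of a star force their mean to lie near the center. One long leaf then contradicts the smoothness of the norm. For $p$ near $1$, we couple many paths through a complete bipartite graph and violate an inequality of negative type.

## 5 Related Work

This section places the results among earlier work on $p$-resistance and on metric partitions.

The closest work is that of Kalman & Krauthgamer (2021), who posed the conjecture. Applying Bourgain's theorem (1985) to $\rho$, followed by Schoenberg's snowflake theorem (1938), gives distortion $O((\log n)^{1/q})$ for $d$. The bound $O(1+(\log n)/p)$ is due to Matoušek (1997). Kalman and Krauthgamer showed that the triangle inequality for $\rho$ alone cannot give better than $\Omega((\log n)^{1/q}/p)$. Prop. 3.3 is the additional structure that passes this barrier.

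From Saito & Herbster (2023) we take the use of Hölder's inequality against a potential, and the reading of a two-pole potential at a third vertex. They state an exact equivalence between comparisons of potentials and of resistances, which is disputed (Bridle & Zhu, 2013). Our proofs do not use it. The facts in Lemma 3.1 belong to nonlinear potential theory (Holopainen & Soardi, 1997; Kajino & Shimizu, 2024).

For $p=2$, Alev et al. (2018) partition any graph into pieces of small resistance diameter without a logarithmic loss; see also Peng et al. (2026). Alev et al. bound the total weight of the cut edges, whereas we need a guarantee around every vertex. Such padded partitions are known for doubling metrics (Gupta et al., 2003) and minor-free graphs (Klein et al., 1993; Conroy & Filtser, 2025).

Several of our devices are borrowed. Shifted layers come from Klein et al. (1993). Step 4 is the rounding of Kleinberg & Tardos (2002), in the exponential-clock form of Buchbinder et al. (2013). The passage from partitions to coordinates follows Assouad (1983), Rao (1999) and Lee et al. (2005). The interpolation argument in Appendix E.1 is of the kind used by Williams & Wells (1978).

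## 6 Conclusion

We have shown that the embedding conjecture for $p$-resistance is false as stated, and true up to an absolute constant for all $1<p<\infty$.

One limitation is that we do not decide the isometric question for the individual exponents $p_0\le p<2$. We also have not optimized the constant $2^{26}$ or the cost of computing the vectors. A further question is whether $\rho$ itself embeds into $\ell_1$ with distortion depending only on $p$.

## A Proof for Lemma 3.1

**(a)** By definition, $g(x)=\rho(x,A)$ and $S(g)=\rho(x,A)^p/r_p(x,A)=\rho(x,A)$. Minimality gives $\Delta_pg=0$ outside $A\cup\{x\}$, and $\Delta_pg=-\omega_x^A$ on $A$. Taking $f=g$ in Eq. (3) gives $\Delta_pg(x)=1$. Taking $f=1$ gives $\sum_z\omega_x^A(z)=1$. The inequality is Hölder's inequality applied to Eq. (3).

**(b)** By the definition of $r_p$ and Young's inequality,
$$f(y)\le\rho(y,A)^{1/q}S(f)^{1/p}\le\rho(y,A)/q+S(f)/p.$$
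Multiply by $q$ and use $q/p=q-1$.

**(c)** Let $u$ be the truncation. On each edge, $\nabla_eu$ lies between $0$ and $\nabla_eg$. Hence $S(u)\le\langle\Delta_pg,u\rangle=b-a$.

**(d)** Suppose $a=g(z)<g(y)=b$. Then (c) gives $(b-a)^p\le r_p(y,z)(b-a)$, that is, $b-a\le\rho(y,z)$. Next apply (b) and (c) to $\min\{g,g(y)\}$. This gives
$$\rho(y,A)\ge g(y)\ge\rho(x,A)-\rho(x,y).$$
The inequality between the outer terms also holds trivially for $x\in A$.

**(e)** Put $\theta:=g_y^A(x)/\rho(x,A)$ and $u:=(\theta g_x^A-g_y^A)_+$. Since $u$ vanishes on $A\cup\{x\}$,
$$\sum_ew_e\big(J(\theta\nabla_eg_x^A)-J(\nabla_eg_y^A)\big)\nabla_eu=-u(y)\le0.$$
The function $J$ is strictly increasing, so every term with $\nabla_eu\ne0$ is positive. Thus $u$ is constant, and therefore zero. It follows that $g_y^A\ge\theta g_x^A$, and so $\omega_y^A\ge\theta^{p-1}\omega_x^A$. Finally, (d) gives
$$g_y^A(x)\ge\rho(y,A)-\rho(x,y)\ge\rho(x,A)-2\rho(x,y).\qquad\square$$

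## B Proofs for Proposition 3.2 and Proposition 3.3

### B.1 Proof for Proposition 3.2

Regard each edge as a copy of $[0,1]$, and extend vertex functions linearly. For a continuous piecewise linear $f$, let $S(f):=\sum_ew_e\int_e|f'|^p$. Let $S_U(f)$ be the same integral restricted to a set $U$. This extends the earlier definition of $S$. By Jensen's inequality, restricting $f$ to the vertices does not increase its energy.

We may assume $z\ne x$. Write $\varrho:=\rho(x,z)$, $\alpha:=g(x)-g(z)$ and $\lambda:=3^{-q}$. Since $pq=p+q$, we have $(3\lambda)^p=\lambda$. Define
$$u:=h(x)-\lambda g_z^{\{x\}},\qquad U:=\{g>u\}.$$
Then $u(x)=g(x)$, $u(z)=h(x)-\lambda\varrho$ and $S(u)=\lambda^p\varrho$. Lemma 3.1(d) gives $u(o)\ge0$.

The function $\min\{g,u\}$ agrees with $g$ at both poles $o$ and $x$. Its energy is therefore at least $S(g)$. It differs from $g$ only on $U$, so
$$S_U(g)\le S_U(u)\le\lambda^p\varrho.$$

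Now let $v:=\max\{g,2g-u\}$. It equals $2g-u$ on $U$ and $g$ elsewhere. Minkowski's inequality gives
$$S(v)\le S(g)+(3\lambda)^p\varrho=h(x)+\lambda\varrho.$$
Also $v(o)=0$ and $v(z)\ge h(x)-2\alpha+\lambda\varrho$. By Lemma 3.1(b),
$$h(z)\ge qv(z)-(q-1)S(v)\ge h(x)+\lambda\varrho-2q\alpha.$$
Rearranging proves the claim. $\square$

### B.2 Proof for Proposition 3.3

If $x=o$, then $\operatorname{dist}(x,A)\le t$. Otherwise let $g:=g_x^{\{o\}}$, let $z$ maximize $g$ on $A$, and put $\alpha:=g(x)-g(z)\ge0$.

The function $(g-g(z))_+$ vanishes on $A$ and equals $\alpha$ at $x$. Its energy is at most $\alpha$ by Lemma 3.1(c). Hence $\rho(x,A)\ge\alpha$ by Lemma 3.1(b). Prop. 3.2 now gives
$$\rho(x,z)\le3^q\big(t+2q\rho(x,A)\big).$$
The claim follows from $2q\le3^q$. $\square$

## C Proof for Theorem 3.4

The parameters satisfy $D/4=2^{q+1}Ks$. We treat the diameter and the probability in turn.

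### C.1 Diameter

The clusters of step 3 are disjoint because $2R\le s$. Their diameter is at most $s\le D$.

Let $y\in X$ remain after step 3. Then $s/4<\operatorname{dist}(y,A)\le s$, where the upper bound follows from the maximality of $A$. Heights in $X$ differ by at most $t$, and $s/4=2Kt$. So Prop. 3.3 gives
$$t\le\rho(y,A)\le s. \tag{4}$$

Let $A':=\{z\in A:\rho(y,z)>D/4\}$. If $A'$ is nonempty, Prop. 3.3 gives
$$\rho(y,A')\ge2^{q+1}s-t\ge2^qs.$$
The function $f:=g_y^{A'}/\rho(y,A')$ takes values in $[0,1]$, equals $1$ at $y$ and vanishes on $A'$. Moreover $S(f)^{1/p}=\rho(y,A')^{-1/q}$. By Lemma 3.1(a),
$$\omega_y^A(A')\le1-\sum_z\omega_y^A(z)f(z)\le\Big(\frac{\rho(y,A)}{\rho(y,A')}\Big)^{1/q}\le\frac12.$$
Since $\psi=1$ on $[0,D/4]$, we conclude in either case that
$$\sum_z\pi_y(z)\ge\tfrac12. \tag{5}$$
Thus $y$ picks some $z$ with $\pi_y(z)>0$, which forces $\rho(y,z)<D/2$. The clusters of step 4 have diameter at most $D$.

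### C.2 Probability

Put $\varepsilon:=\gamma D$, $B:=\{y:\rho(x,y)\le\varepsilon\}$ and $u:=\varepsilon/t=\Lambda\gamma/2<1/2$.

The heights in $B$ lie in an interval of length $2\varepsilon$. So $B$ lies in one layer with probability at least $1-2u$. Condition on such a value of $\xi$, and let $A$ be the net of that layer.

With probability at least $1-8\varepsilon/s\ge1-u$, we have $|R-\operatorname{dist}(x,A)|>\varepsilon$. Then $B$ either lies in one cluster of step 3 or remains entirely for step 4. Only the second case needs more work.

In that case Eqs. (4) and (5) hold throughout $B$. Let $\eta:=(1-2u)^{p-1}$. Applying Lemma 3.1(e) in both directions gives
$$\eta\,\omega_x^A\le\omega_y^A\le\eta^{-1}\omega_x^A\qquad(y\in B).$$
Let $m_z$ and $M_z$ be the minimum and maximum of $\pi_y(z)$ over $y\in B$. Let $Z:=\sum_z\pi_x(z)\ge1/2$. Since $\psi$ is $(4/D)$-Lipschitz,
$$\sum_zm_z\ge\eta(Z-4\gamma),\qquad\sum_zM_z\le\eta^{-1}(Z+4\gamma).$$

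Suppose $T_z/m_z<T_{z'}/M_{z'}$ for all $z'\ne z$. Then every vertex of $B$ picks $z$. For $m_z>0$, this event has probability
$$\frac{m_z}{m_z+\sum_{z'\ne z}M_{z'}}\ge\frac{m_z}{\sum_{z'}M_{z'}}.$$
The events are disjoint for different $z$. Hence step 4 keeps $B$ together with probability at least
$$\eta^2\,\frac{Z-4\gamma}{Z+4\gamma}\ge\eta^2(1-16\gamma)\ge\eta^2(1-u).$$
The product of the three bounds is $(1-2u)^{2p-1}(1-u)^2\ge(1-2u)^{2p}$. $\square$

## D Proofs for Theorem 4.1 and Proposition 4.2

### D.1 Proof for Theorem 4.1

We construct one random coordinate $F$ and then sample it $k$ times. Put $\beta:=2^{-16}$, so that $\Lambda\beta^q\le1/2$.

Let $i$ range over the integers such that $d(x,y)/2\le2^i<d(x,y)$ for some pair. For each $i$, independently run Alg. 1 with $D=2^{iq}$. Let $P_i(x)$ be the cluster of $x$, which has $d$-diameter at most $2^i$. Give every cluster an independent fair bit $\chi\in\{0,1\}$, and set
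$$f_i(x):=2^i\,\chi(P_i(x))\min\Big\{1,\frac{\operatorname{dist}(x,V\setminus P_i(x))}{(\beta2^i)^q}\Big\}.$$
Here the distance to the empty set is $\infty$. Then
$$|f_i(x)-f_i(y)|\le2^i\min\Big\{1,\Big(\frac{d(x,y)}{\beta2^i}\Big)^q\Big\}. \tag{6}$$
Within one cluster, this follows from the triangle inequality for $\rho$. For different clusters, both values lie between zero and the right-hand side.

Let $N:=\lceil p\rceil$. Draw a uniform residue $j$ modulo $N$ and independent fair signs $\epsilon_i$. Define $F:=\sum_{i\equiv j}\epsilon_if_i$.

**Upper bound.** Fix $x\ne y$ and put $a:=d(x,y)/\beta$. By Eq. (6), the terms with $2^i\le a$ contribute at most $2a$ to $|F(x)-F(y)|$. Each other term contributes at most $a(a/2^i)^{q-1}$. These bounds decrease geometrically with ratio $2^{-N(q-1)}\le1/2$, so they also sum to at most $2a$. Thus, always,
$$|F(x)-F(y)|\le4a=2^{18}d(x,y).$$

**Lower bound.** Choose $i$ with $d(x,y)/2\le2^i<d(x,y)$. Then $P_i(x)\ne P_i(y)$. By Thm. 3.4 with $\gamma=\beta^q$, the minimum in $f_i(x)$ equals $1$ with probability at least $4^{-p}$. Given this, the two bits make $f_i(x)-f_i(y)=2^i$ with probability $1/4$. Independently, $i\equiv j$ with probability $1/N$.

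Given these events and all other signs, at least one value of $\epsilon_i$ gives $|F(x)-F(y)|\ge2^i$. Since $N\le2^p$,
$$\Pr\big[|F(x)-F(y)|\ge d(x,y)/2\big]\ge\frac{4^{-p}}{8N}\ge64^{-p}.$$

**Sampling.** Let the coordinates of $v_x$ be $k$ independent copies of $F(x)$. For a fixed pair, at least $\frac12k\,64^{-p}\ge k\,128^{-p}$ coordinates satisfy the lower bound, except with probability at most
$$\exp(-k\,64^{-p}/8)\le n^{-2}$$
by the Chernoff bound. With probability at least $1/2$, this holds for all pairs at once. Both inequalities of the theorem then follow for every $\sigma$. $\square$

### D.2 Proof for Proposition 4.2

Take the complete graph with $w_{xy}:=\delta(x,y)^{-p}$. The edge $xy$ alone gives $r_p(x,y)\le\delta(x,y)^p$. The function $\delta(\cdot,y)$ has energy at most $n^2\le4^p$, which gives $r_p(x,y)\ge\delta(x,y)^p/4^p$. $\square$

## E Proof for Theorem 4.3

### E.1 The Case $p>2$

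Take a star with one edge of length $1$ and $k$ edges of length $\varepsilon$. Suppose Eq. (1) holds. Place the center at $0$, the long leaf at $v$ and the short leaves at $y_1,\dots,y_k$. Then, for $i\ne j$,
$$\|v\|_p=1,\quad\|y_i\|_p=\varepsilon^{1/q},\quad\|y_i-y_j\|_p=(2\varepsilon)^{1/q},\quad\|v-y_i\|_p=(1+\varepsilon)^{1/q}.$$

For scalars $a_1,\dots,a_k$ with mean $\bar a$, we have
$$\frac1{k^2}\sum_{i,j}|a_i-a_j|^p+\frac12|2\bar a|^p\le\frac{2^{p-1}}k\sum_i|a_i|^p.$$
Indeed, with these weights the linear map $a\mapsto((a_i-a_j)_{i,j},2\bar a)$ has norm $\sqrt2$ at exponent $2$ and at most $2$ at exponent $\infty$. The Riesz–Thorin theorem bounds its norm at exponent $p$ by $2^{1-1/p}$.

Apply this inequality to each coordinate of the $y_i$ and sum. We get
$$(1-1/k)(2\varepsilon)^{p-1}+2^{p-1}\|\bar y\|_p^p\le(2\varepsilon)^{p-1},$$
so $\|\bar y\|_p\le\varepsilon^{1/q}k^{-1/p}$.

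Let $v^*$ be the unit functional with $v^*(v)=1$. For $p\ge2$, the standard smoothness inequality of $\ell_p$ reads
$$\|v-y\|_p^2\le1-2v^*(y)+(p-1)\|y\|_p^2.$$
Average it over $y=y_i$. Since $2/q>1$,
$$1+\varepsilon\le(1+\varepsilon)^{2/q}\le1+2\varepsilon^{1/q}k^{-1/p}+(p-1)\varepsilon^{2/q}.$$
Choose $\varepsilon$ so that the last term is below $\varepsilon/2$. A large $k$ then gives a contradiction.

### E.2 The Case of $p$ Close to $1$

Let $1<p<2$, so that $q>2$. Vectors in $\ell_p$ satisfy $\sum_{x,y}a_xa_y\|v_x-v_y\|_p^p\le0$ whenever $\sum_xa_x=0$ (Schoenberg, 1938). We show that $r_p$ can violate this inequality.

**Reduction to $\rho$.** It suffices to find a graph and coefficients with
$$\sum_xa_x=0,\qquad\sum_{x,y}a_xa_y\rho(x,y)>0. \tag{7}$$
To see this, attach $k$ leaves of length $T$ to each vertex $x$. Give each of them coefficient $a_x/k$, and give the old vertices coefficient zero. The quadratic form of $r_p$ at these coefficients equals
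$$\sum_{x,y}a_xa_y\big(2T+\rho(x,y)\big)^{p-1}-\frac{(2T)^{p-1}}k\sum_xa_x^2.$$
The first sum is $(p-1)(2T)^{p-2}\big(\sum a_xa_y\rho(x,y)+O(1/T)\big)$. It is positive for large $T$. The whole expression is then positive for large $k$.

**The graph.** Fix $0<t_1<\dots<t_N<1$, numbers $\mu_i\ge0$ and $\varepsilon>0$, all to be chosen later. Take $2M$ paths of length $\varepsilon$, called legs, from a common vertex $o$. Each leg has vertices at distances $u_i:=\varepsilon t_i^2$ from $o$. Call half of the legs left and half right. Join every left tip to every right tip by an edge of weight $1/M$. The $i$-th vertex gets coefficient $\mu_i$ on a left leg and $-\mu_i$ on a right leg. The tips and $o$ get coefficient zero.

Contracting all legs but one into $o$ leaves a cycle of length $1+\varepsilon$, because the $M$ parallel edges have total weight one. On this cycle, the ends of an arc of length $u$ have $\rho$-distance
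$$c(u):=\big(u^{1-p}+(1+\varepsilon-u)^{1-p}\big)^{1/(1-p)},\qquad c(0):=0.$$
The potential of the $i$-th vertex, grounded at $o$, is linear in length on both arcs. Its value at the tip is $s_i:=c(u_i)/(1+\varepsilon-u_i)$. Define
$$\Psi_{ij}:=\frac{(s_i+s_j)^p-s_i^p-s_j^p}{p-1}.$$

Let $x$ be the $i$-th vertex of a leg and $y$ the $j$-th vertex of a leg. We claim that, as $M\to\infty$,
$$\begin{aligned}
\rho(x,y)&\ge c(|u_i-u_j|)&&\text{on the same leg},\\
\rho(x,y)&\ge c(u_i)+c(u_j)&&\text{on different legs of one side},\\
\rho(x,y)&\le c(u_i)+c(u_j)-\Psi_{ij}/M+o(1/M)&&\text{on opposite sides}.
\end{aligned}$$
The first two bounds follow by contracting all other legs into $o$.

For the third, perform the same contraction to obtain a graph $G'$, with tips $z$ and $z'$. When $f(o)=0$,
$$S_{G'}(f)=S_0(f)+\frac1M\big(|f(z)-f(z')|^p-|f(z)|^p-|f(z')|^p\big),$$
where $S_0$ is the energy of two copies of the cycle glued at $o$. By Lemma 3.1(a) and (b),
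$$\rho_{G'}(x,y)=\max_{f(o)=0}\big[q(f(x)-f(y))-(q-1)S_{G'}(f)\big].$$
With $S_0$ in place of $S_{G'}$, the maximum is $c(u_i)+c(u_j)$. The maximizer is then unique, with $f(z)=s_i$ and $f(z')=-s_j$. Since $S_{G'}\ge S_0/2$ for $M\ge2$, the maximizers for $G'$ stay bounded, and so they converge to this one. Evaluating at them proves the third bound for $\rho_{G'}$.

Now lift the optimal flow of Eq. (2) from $G'$ to $G$. This flow is acyclic and splits equally among identical parallel edges. Each of the other $2M-2$ tips therefore has imbalance at most $1/(M-1)$. Sending these imbalances along their own legs costs at most $2\varepsilon(M-1)^{1-q}$. This is $o(1/M)$ because $q>2$, which proves the claim.

The numbers of ordered pairs of legs of the three kinds are $2M$, $2M(M-1)$ and $2M^2$. Summing gives
$$\frac1{2M}\sum_{x,y}a_xa_y\rho(x,y)\ge\sum_{i,j}\mu_i\mu_jQ_{ij}-o(1), \tag{8}$$
where $Q_{ij}:=c(|u_i-u_j|)-c(u_i)-c(u_j)+\Psi_{ij}$.

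**The limit $p\to1$.** Put $\zeta:=2^{1-q}\sqrt\varepsilon$. The quantity $2^{q-1}c(u)$ is a power mean with exponent $1-p$, so it tends to $\sqrt{u(1+\varepsilon-u)}$. Also $\zeta^{p-1}\to1/2$, and $(a^p-a)/(p-1)\to a\ln a$ locally uniformly in $a>0$. Therefore
$$\lim_{\varepsilon\to0}\ \lim_{p\to1}\ Q_{ij}/\zeta=\kappa(t_i,t_j),$$
where
$$\kappa(a,b):=\sqrt{|a^2-b^2|}-a-b+\tfrac12\big[(a+b)\ln(a+b)-a\ln a-b\ln b\big].$$

The kernel $\kappa$ is symmetric and homogeneous of degree one. For $0<\tau\le1$, we have $\sqrt{1-\tau^2}\ge1-\tau^2$ and $(1+\tau)\ln(1+\tau)\ge\tau$. Hence
$$I:=\int_0^1\kappa(1,\tau)\tau^{-3/2}d\tau\ge\int_0^1\Big(-\tau^2-\frac\tau2-\frac{\tau\ln\tau}2\Big)\tau^{-3/2}d\tau=-\frac23-1+2>0.$$
The integral defining $I$ converges absolutely. By homogeneity and dominated convergence, as $\delta\to0$,
$$\iint_{[\delta,1]^2}\frac{\kappa(a,b)}{(ab)^{3/2}}\,da\,db=2\int_\delta^1\kappa(1,\tau)\tau^{-3/2}\ln\frac\tau\delta\,d\tau=(2I+o(1))\ln\frac1\delta.$$

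Fix $\delta$ for which this is positive. A fine enough midpoint Riemann sum supplies $t_i$ and $\mu_i\ge0$ with $\sum\mu_i\mu_j\kappa(t_i,t_j)>0$. Next fix $\varepsilon$ small enough, and then $p_0>1$ close enough to $1$, that $\sum\mu_i\mu_jQ_{ij}>0$ for all $1<p<p_0$. For each such $p$, Eq. (8) with large $M$ gives Eq. (7). $\square$
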